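# Supervised Clustering with Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic model of supervised clustering, a teacher inspects a small batch of points at every step and asks for clusters to be split or merged. The known algorithms look at the batch before deciding how to cluster it, and their answers on different batches need not fit any one clustering. We ask what it costs to commit to a clustering of the whole space before the batch arrives. For $k$ intervals on $n$ points, the number of requests jumps from $O(k\log n)$ to at least $n-2$. We show that commitment is nevertheless possible whenever the class can be clustered with boundedly many requests. For Littlestone dimension $\ell$ and batches of size $m$, its worst-case cost is $km2^{\ell}$ up to logarithmic factors. Our main result is that intervals are the only obstacle, in a quasi-polynomial sense: a class of threshold dimension $\tau$ can be clustered with $km\ell\log(km)\cdot\tau^{O(\log\tau)}$ requests. No polynomial bound holds. We construct classes with $\ell=O(\log^2\tau)$ that need $\tau^{\Omega(\log\tau/\log\log\tau)}$ requests, even for $k=m=2$.

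## 1 Introduction

Balcan and Blum [BB08] introduced a model in which a clustering algorithm is corrected by a teacher through split and merge requests. Awasthi and Zadeh [AZ10] observed that a teacher can seldom inspect all the data, and proposed a *dynamic* version in which a new batch of $m$ points is shown at each step. They proved that $k$ intervals on $n$ points can be clustered with $O(k\log n)$ requests. They also noted that their generic algorithm handles any finite concept class $C$ with $k\log|C|$ requests.

Consider their example of a news site. The site serves one grouping of its articles to all its readers. An editor checks a few articles and objects to the way they are grouped. The site does not know in advance which articles the editor will open, so what the editor sees is a piece of the clustering that is in use.

The algorithms of [AZ10] do not work this way. Suppose $x,y,z$ lie in three consecutive unmarked intervals of their interval algorithm. It puts $x$ with $y$ if the batch is $\{x,y\}$, and $y$ with $z$ if the batch is $\{y,z\}$, but it separates $x$ from $z$ if the batch is $\{x,z\}$. No clustering gives all three answers. We call an algorithm *committed* if it fixes a clustering of the whole space before it sees the batch. Which classes can a committed algorithm cluster, and at what cost?

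Other work on split and merge requests treats local edits [ABV17] and randomly incorrect feedback [EK17], with a teacher who sees the entire clustering. In [DL17, TD18] an expert corrects small snapshots of a global structure, but the snapshots are drawn at random or selected by the learner. In the dynamic model the batches are arbitrary.

The closest results concern equivalence queries [Ang88] with a restricted hypothesis class. For $m=2$, a committed algorithm learns the same-cluster relation using only transitive hypotheses. The cost of a restriction on hypotheses is governed by a certificate size, called the strong consistency dimension or dual Helly number [BCGS02, CF20, HLM21]. Hanneke, Livni and Moran [HLM21] show that its product with the Littlestone dimension bounds the number of queries, up to a logarithmic factor. In general the certificate size can be infinite even at Littlestone dimension one, and these results do not say how large it is for transitive hypotheses. Most of this paper is devoted to that question.

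### 1.1 Contributions

We first give a generic committed algorithm, which runs Single-Linkage on a distance defined by the version space. It uses $O(km\ell D\log(kmD))$ requests, where $\ell$ is the Littlestone dimension of the concept class and $D$ is a certificate size that we call the checkpoint number. Every committed algorithm needs $\max(\ell,D)-1$ requests. This step adapts [BCGS02, HLM21] to batches. It already shows that for intervals a committed algorithm can do essentially no better than to start from singletons.

We then bound the checkpoint number in two ways. We show that $D<2^{\ell+1}$ for every class (Theorem 4.1). So commitment never turns a bounded number of requests into an unbounded one. The resulting bound of roughly $km2^\ell$ is tight in all three parameters at once (Theorem 4.3).

Our main result is that $D\le\tau^{O(\log\tau)}$, where $\tau$ is the threshold dimension (Theorem 5.1). For classes closed under complements, $\tau-1$ is also a lower bound on the number of requests. For these classes, the cost of commitment is therefore determined, up to a quasi-polynomial and factors of $k$, $m$ and $\ell$, by the largest interval problem that they contain. This cannot be derived from the relations between Littlestone and threshold dimension (see [ALMM19]), because $\ell$ can be as large as $\tau$.

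Finally, we show that the quasi-polynomial is necessary (Theorem 5.3). Our upper and lower bounds differ by a factor of $\log\log\tau$ in the exponent.

## 2 The model

Let $X$ be a set of points, possibly infinite. The target belongs to a known family $\mathcal H$ of partitions of $X$, each with at most $k$ clusters. Let $C$ be the class of all clusters that occur in $\mathcal H$. When we start from a concept class, $\mathcal H$ consists of all partitions into at most $k$ concepts, and concepts that occur in none are discarded. We assume $|\mathcal H|\ge2$ and $m\ge2$. Each step goes as follows:

1. The algorithm chooses a partition $P$ of $X$, with any number of clusters.
2. The world chooses a batch $B$ of at most $m$ points. The teacher sees the restriction of $P$ to $B$.
3. The teacher may request $split(h)$ if a cluster $h$ of this restriction meets two target clusters. The teacher may request $merge(h,h')$ if two of its clusters lie in the same target cluster. The teacher may also stay silent.
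4. The algorithm is told $B$ and the request.

The dynamic model of [AZ10] differs in that the algorithm sees $B$ first. Let $Q$ be the least worst-case number of requests achieved by a deterministic committed algorithm. We do not restrict running time. Logarithms are base 2.

The *Littlestone dimension* $\mathrm{Ldim}(W)$ of a class $W$ is the largest depth of a complete binary tree, with points at its internal nodes, such that the yes/no answers along each branch agree with some concept of $W$. We set $\mathrm{Ldim}(\emptyset)=-1$ and $\ell=\mathrm{Ldim}(C)$. If $W$ is nonempty and has finite dimension, then for every point $x$, either the concepts containing $x$ or those missing $x$ form a class of smaller dimension. The dimension equals the optimal mistake bound for deterministic online prediction, and is at most $\log|W|$ [Lit88].

A *walk* is any finite sequence $x_0,\dots,x_N$ of points. A partition *cuts step $t$* if it separates $x_{t-1}$ from $x_t$. A partition that separates the two ends must cut some step.

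**CHECKPOINT NUMBER.** $D$ is the least number such that every walk has a set of at most $D$ steps, its *checkpoints*, with the following property: every $\Gamma\in\mathcal H$ that separates the ends of the walk cuts a checkpoint.

The second adversary in the next proof follows the one used in [AZ10, Theorem 5.1] for arbitrary noise.

**Theorem 2.1.** *We have $Q\ge\max(\ell,D)-1$. The bound $\ell-1$ holds even for algorithms that see the batch first.*

*Proof.* Take a tree of depth $r$ as in the definition of $\ell$, with root $x_0$. The concepts containing $x_0$ realize all branches of a subtree of depth $r-1$. At a node $x$ of this subtree, present the batch $\{x_0,x\}$, contradict the algorithm, and move to the corresponding child. After $r-1$ requests, some $c\in C$ containing $x_0$ agrees with the branch. Any partition in $\mathcal H$ with cluster $c$ is a valid target.

Now take a walk that needs $r\ge1$ checkpoints. If $P$ puts the ends together, present the ends and request a split. Otherwise $P$ cuts a step, so present that step and request a merge. After $r-1$ requests, fewer than $r$ steps have been named. Hence some $\Gamma\in\mathcal H$ separates the ends and cuts no named step, and $\Gamma$ is a valid target. $\square$

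### 2.1 A generic committed algorithm

Assume that $\ell$ and $D$ are finite. Since the version space may be infinite, we measure it by counting leaves of trees, as in [Bha21]. A *question tree* is a complete binary tree in which each internal node asks whether some two points are together. Each partition follows one branch. For $V\subseteq\mathcal H$, let $f_t(V)$ be the largest number of leaves that the members of $V$ reach in a question tree of depth $t$.

The function $f_t$ is monotone and subadditive, and is at least 1 on nonempty sets. Write $V_{x\sim y}$ and $V_{x\not\sim y}$ for the members of $V$ that put $x,y$ together and apart. Placing the pair $x,y$ at the root gives

$$f_t(V)\ge f_{t-1}(V_{x\sim y})+f_{t-1}(V_{x\not\sim y}).\tag{1}$$

Let $K=(m-1)D+1$ and $T=\ell\lceil4Kk\ln(2Kk)\rceil$. The algorithm is as follows:

1. Initialize $V=\mathcal H$ and $t=T$.
2. Define $\rho(x,y)=f_{t-1}(V_{x\not\sim y})$, and link $x$ to $y$ if $\rho(x,y)\le f_t(V)/K$.
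3. Commit to the connected components, and wait for a request.
4. Remove from $V$ the partitions for which the request is invalid. Decrease $t$ by one and go to step 2.

**Theorem 2.2.** *The algorithm receives fewer than $T$ requests. Hence $Q=O(km\ell D\log(kmD))$.*

*Proof.* Let $V'$ be the version space after a request. We claim that $f_{t-1}(V')\le(1-1/K)f_t(V)$.

For $merge(h,h')$, pick $x\in h$ and $y\in h'$. These points are not linked, and $V'\subseteq V_{x\sim y}$. The claim follows from (1).

For $split(h)$, fix $x\in h$ and join it to each other point of $h$ by a walk along links. Every member of $V'$ separates the ends of one of these walks, so it cuts one of at most $(m-1)D=K-1$ checkpoints. Each checkpoint is a link, and the claim follows from subadditivity.

The target is never removed, so $T$ requests would give $1\le e^{-T/K}f_T(\mathcal H)$. To bound $f_T(\mathcal H)$ we use the encoding of [BPS09]. Fix a question tree and a partition with clusters $c_1,\dots,c_k$, repeating a cluster if necessary. Its branch lists $2T$ points. For each $c_i$, run an optimal online predictor for $C$ on these points, and record the at most $\ell$ positions where it errs. From these records we can recover the labels, and thus the branch, one node at a time. Therefore

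$$f_T(\mathcal H)\le\Big(\sum_{i\le\ell}\binom{2T}{i}\Big)^k\le(2eT/\ell)^{k\ell}.$$

Our choice of $T$ gives $\ln(2eT/\ell)<4\ln(2Kk)$, so the right side is less than $e^{T/K}$. This is a contradiction. $\square$

## 3 Clustering geometric concepts

Let $k\ge2$. The two theorems above settle several familiar classes.

**Corollary 3.1.** *For intervals on $n$ points, $n-2\le Q\le n-1$. For linear separators on $\{0,1\}^d$, $Q\ge2^d-2$.*

*Proof.* Walk along the line. Each of the $n-1$ partitions into two intervals cuts a single step, and these steps are distinct. So $D\ge n-1$. For the upper bound, start from singletons, and on each request merge the two clusters of $P$ that it concerns. For linear separators, order the cube by binary value and use the same walk. $\square$

An algorithm that sees the batch first needs only $O(k\log n)$ and $O(kd^2)$ requests for these two classes [AZ10].

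**Corollary 3.2.** *For axis-parallel rectangles in $\{1,\dots,n\}^d$, we have $D=d(n-1)$. Hence $Q\ge d(n-1)-1$ and $Q=O(kmd^2n\log n\log(kmdn))$.*

*Proof.* Along any walk, the bounding box of the visited points grows at most $d(n-1)$ times. The walk first leaves the cluster of $x_0$ at one of those steps. Conversely, on a monotone lattice path between opposite corners, each of the $d(n-1)$ partitions into two rectangles cuts a single step, and these steps are distinct. Finally, $\ell\le2d\log n$. $\square$

## 4 Classes of finite Littlestone dimension

For intervals, the checkpoint number is exponential in $\ell$. We show that no class is worse.

**Theorem 4.1.** *For every family $\mathcal H$, $D\le2^{\ell+1}-1$.*

*Proof.* Assume $\ell$ is finite, and fix a walk $x_0,\dots,x_N$. Let $W\subseteq C$ be any class of concepts that contain $x_0$ and miss $x_N$, and let $L=\mathrm{Ldim}(W)$. We find, by induction on $L$, a set of at most $2^{L+1}-1$ steps such that each $c\in W$ contains $x_{t-1}$ and misses $x_t$ for some chosen step $t$. The case $L=-1$ is trivial.

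Let $t$ be the first index for which $\{c\in W:x_t\notin c\}$ has dimension $L$. The index $N$ qualifies and the index $0$ does not. Then both classes

$$\{c\in W:x_{t-1}\notin c\}\qquad\text{and}\qquad\{c\in W:x_t\in c\}$$

have dimension less than $L$, so each needs at most $2^L-1$ steps. Step $t$ handles every other member of $W$.

To finish, take $W$ to be all concepts that contain $x_0$ and miss $x_N$. If a partition separates the ends, then its cluster containing $x_0$ belongs to $W$. $\square$

Together with Theorems 2.1 and 2.2, this gives the following.

**Corollary 4.2.** *A family can be clustered with boundedly many requests, with or without commitment, if and only if $\ell$ is finite. In that case $Q=O\big(km2^\ell\cdot\ell(\ell+\log(km))\big)$.*

**Theorem 4.3.** *For all $k,m\ge2$ and $\ell\ge4$, there is a family whose clusters have Littlestone dimension at most $\ell$ and for which $Q=\Omega(km2^\ell)$.*

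*Proof.* Let $n=2^{\ell-3}$. A *spider* is a tree made of $m-1$ paths, each with $n$ edges, joined at a center. Let $X$ be the vertex set of $\lfloor k/2\rfloor$ disjoint spiders. A target deletes one edge from each spider, and its clusters are the resulting components.

To predict a cluster $c$ online, say "no" until a mistake reveals a point $x\in c$. Then say "yes" exactly on the spider of $x$, until a mistake reveals a point $y\notin c$ of that spider. The deleted edge lies between $x$ and $y$, which leaves at most $2n$ choices for $c$. So the dimension is at most $2+\log(2n)=\ell$.

The adversary picks a spider with at least two edges not yet named in a merge request. If $P$ puts its center and its $m-1$ tips together, the adversary presents these points and requests a split. This is valid for every target. Otherwise $P$ cuts an edge of the spider, and the adversary presents that edge and requests a merge. This can continue for at least $\lfloor k/2\rfloor((m-1)n-1)$ requests. Every spider keeps an unnamed edge, so a valid target remains. $\square$

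## 5 Classes without long intervals

The *threshold dimension* of $C$ is the largest $r$ for which there are points $x_0,\dots,x_r$ and concepts $c_1,\dots,c_r$ such that $x_j\in c_i$ if and only if $j<i$.

Suppose that $\{c,X\setminus c\}\in\mathcal H$ for every $c\in C$ other than $X$. This holds if $k=2$, or if the concept class is closed under complements. Then the targets include all partitions of $x_0,\dots,x_r$ into two intervals, so $D\ge r$ and $Q\ge r-1$. We prove a converse, which needs no closure assumption.

### 5.1 A quasi-polynomial upper bound

**Theorem 5.1.** *If $C$ has threshold dimension at most $\tau$, where $\tau\ge2$, then $D\le\tau^{O(\log\tau)}$. Hence*
$$Q\le km\ell\log(km)\cdot\tau^{O(\log\tau)}.$$

The proof views a walk as a slowly changing set of concepts. Let $\mu$ be a probability measure on a finite set $\Omega$. Let $A_0,\dots,A_N\subseteq\Omega$ satisfy $\mu(A_{t-1}\triangle A_t)\le\delta$ for all $t$, where $\delta>0$. Put $M=\lfloor\log N\rfloor+2$.

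An *$r$-ladder* consists of elements $\omega_1,\dots,\omega_r$ and times $t_1,\dots,t_r$ such that $\omega_i\in A_{t_j}$ if and only if $i\le j$. The times need not be increasing. A set *carries* the ladder if it contains $\omega_1,\dots,\omega_r$.

Call a number $a$ *sufficient for $r$* if the following holds. Whenever $\mu(U)\ge a$, $U\cap A_s=\emptyset$ and $U\subseteq A_t$, the set $U$ carries an $r$-ladder with all times between $s$ and $t$, inclusive. Here $s$ may be larger than $t$. Clearly $\delta$ is sufficient for 1.

**Lemma 5.2.** *If $a\ge\delta$ is sufficient for $r$, then $10^8(rM)^4a$ is sufficient for $2r$.*

The proof is in the appendix. It joins two ladders, which requires the elements of each to stay still while those of the other move. This can fail when one group of elements changes much faster than the other. However, a sequence of length $N$ has room for only about $\log N$ different speeds.

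We also use two standard results. By Sauer's lemma [Sau72], a family of VC-dimension at most $v$ has at most $\sum_{i\le v}\binom si\le(s+1)^v$ traces on $s$ points. By the $\varepsilon$-net theorem [HW87], given a finite set system of VC-dimension at most $v$, with $v\ge2$, and a probability measure on its ground set, some $O((v/\delta)\log(v/\delta))$ elements meet every member of measure at least $\delta$.

*Proof of Theorem 5.1.* Fix a walk $x_0,\dots,x_N$. Let $\Omega$ consist of the concepts that contain $x_0$ and miss $x_N$, keeping one concept for each trace on the walk. We may assume that $\Omega$ is nonempty. Put $A_t=\{c\in\Omega:x_t\notin c\}$, so that $A_0=\emptyset$ and $A_N=\Omega$. An $r$-ladder, together with $x_0$, witnesses threshold dimension at least $r$. So there is no $(\tau+1)$-ladder.

Choose $\mu$ to minimize $\delta=\max_t\mu(A_{t-1}\triangle A_t)$, and note that $\delta\ge1/N$. By the minimax theorem, there is a probability measure on the steps under which each set $S_c=\{t:c\in A_{t-1}\triangle A_t\}$, for $c\in\Omega$, has measure at least $\delta$.

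The class $C$ has VC-dimension at most $\tau+1$. If the sets $S_c$ shatter $v$ steps, then $C$ has at least $2^v$ traces on their at most $2v$ endpoints, and Sauer's lemma gives $v=O(\tau)$. Hence some $O((\tau/\delta)\log(\tau/\delta))$ steps meet every $S_c$. These steps are checkpoints for the walk. It remains to prove that $\log(1/\delta)=O(\log^2\tau)$.

We first shorten the sequence. Replace $A_0,\dots,A_N$ by a shortest subsequence with the same ends whose consecutive terms differ in measure at most $\delta$, and keep the notation. Any two of the $p=\lfloor N/2\rfloor+1$ sets $A_0,A_2,A_4,\dots$ now differ in measure more than $\delta$.

We bound $p$ by Dudley's sampling argument [Dud78]. With positive probability, $s=\lceil2\ln p/\delta\rceil$ samples from $\mu$ distinguish all $p$ sets. The sets $A_t$ shatter no $\tau+1$ elements, as that would give a $(\tau+1)$-ladder. So $p\le(s+1)^\tau$, which yields

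$$M=O(\tau\log(\tau/\delta)).\tag{2}$$

Let $j=\lfloor\log\tau\rfloor+1$. Applying Lemma 5.2 with $r=1,2,\dots,2^{j-1}$ shows that $\delta\,(10^8(\tau M)^4)^j$ is sufficient for $2^j$. Since $2^j>\tau$, the set $\Omega$ carries no $2^j$-ladder, so this number exceeds 1. With $\lambda=\log(1/\delta)$, equation (2) now gives

$$\lambda=O\big(\log\tau\cdot(\log\tau+\log(\lambda+2))\big).$$

It follows that $\lambda=O(\log^2\tau)$. The bound on $Q$ follows from Theorem 2.2. $\square$

### 5.2 No polynomial bound holds

**Theorem 5.3.** *For every sufficiently large $\tau$ there is a class $C$, closed under complements and of threshold dimension at most $\tau$, with $|C|=2n$ and*
$$n=\tau^{\Theta(\log\tau/\log\log\tau)},$$
*such that $Q\ge n-1$ for $k=m=2$.*

For this class $\ell=O(\log^2\tau)$. The generic algorithm of [AZ10], which sees the batch first, needs only $O(\log^2\tau)$ requests.

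A *crossing* of $\{0,1\}^n$ is a sequence from the all-zero vector to the all-one vector in which consecutive terms differ in at most one coordinate. Vectors $y_0,\dots,y_r$ form a *staircase* if for each $i\ge1$ some coordinate $\omega_i$, its *witness*, takes one value on $y_0,\dots,y_{i-1}$ and the other value on $y_i,\dots,y_r$. Every subsequence of a staircase is a staircase.

Let $\sigma(Z)$ be the largest number of terms of a sequence $Z$ that can be arranged into a staircase. Deleting or complementing coordinates does not increase $\sigma$.

**Lemma 5.4.** *Let $n\ge2$, and let $Z$ be a crossing of $\{0,1\}^n$ with at most $2^M$ terms, where $M$ is an integer. Then for some $n'$ with $Mn/2\le n'\le Mn$, there is a crossing $Z'$ of $\{0,1\}^{n'}$ with at most $2^{2M}$ terms and*
$$\sigma(Z')\le8\lceil2\log n\rceil\,\sigma(Z)+24M^2.$$

The construction, given in the appendix, exploits the difficulty met in Lemma 5.2. It uses $M$ blocks of coordinates, each of which changes twice as often as the next.

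*Proof of Theorem 5.3.* Let $J$ be the largest integer with $J^{4J+4}\le\tau$. We may assume $J\ge9$. Start with $Z_1=(00,10,11)$. For $j=1,\dots,J$, obtain $Z_{j+1}$ from $Z_j$ by Lemma 5.4 with $M=J^j$. The condition on the number of terms is preserved, because $2J^j\le J^{j+1}$.

Let $n_j$ be the dimension of $Z_j$. For $j\le J$ we have $n_j\le2J^{J(J-1)/2}$, so $\lceil2\log n_j\rceil\le J^3$. By induction $\sigma(Z_j)\le J^{4j}$, since

$$8J^3\cdot J^{4j}+24J^{2j}\le J^{4j+4}.$$

Thus $\sigma(Z_{J+1})\le\tau$. The dimension $n=n_{J+1}$ lies between $2^{1-J}J^{J(J+1)/2}$ and $2J^{J(J+1)/2}$. Hence $\log n=\Theta(J^2\log J)=\Theta(\log^2\tau/\log\log\tau)$.

Let $X$ be the set of terms of $Z_{J+1}$. Let $C$ consist of the sets $\{x\in X:x_\omega=0\}$ and $\{x\in X:x_\omega=1\}$, over all coordinates $\omega$. Its threshold dimension is $\sigma(Z_{J+1})-1$. All $n$ targets separate the ends of the walk $Z_{J+1}$, and each step is cut by at most one of them. So $D\ge n$, and Theorem 2.1 applies. $\square$

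## 6 Conclusions and open problems

We studied algorithms for the dynamic model that hold one clustering of the whole space. They can handle every class that can be clustered with boundedly many requests, at a cost that may be exponential in the Littlestone dimension. The extra cost is at most quasi-polynomial in the threshold dimension, and it can be superpolynomial. We leave the following questions open.

1. Is the largest checkpoint number at threshold dimension $\tau$ equal to $\tau^{\Theta(\log\tau)}$, to $\tau^{\Theta(\log\tau/\log\log\tau)}$, or to something in between?
2. For which classes can a committed algorithm represent and update its clustering in time polynomial in $k$, $m$, $D$ and the description lengths of points and concepts?
3. How much does randomization help if the batch is chosen without seeing $P$ and the teacher never overlooks an error?

## References

- [ABV17] P. Awasthi, M.-F. Balcan, and K. Voevodski. Local algorithms for interactive clustering. *Journal of Machine Learning Research*, 18, 2017.
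- [ALMM19] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.
- [Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.
- [AZ10] P. Awasthi and R. Bosagh Zadeh. Supervised clustering. In *NIPS*, 2010.
- [BB08] M.-F. Balcan and A. Blum. Clustering with interactive feedback. In *ALT*, 2008.
- [BCGS02] J. L. Balcázar, J. Castro, D. Guijarro, and H.-U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288, 2002.
- [Bha21] S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 86, 2021.
- [BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.
- [CF20] H. Chase and J. Freitag. Bounds in query learning. In *COLT*, 2020.
- [DL17] S. Dasgupta and M. Luby. Learning from partial correction. arXiv:1705.08076, 2017.
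- [Dud78] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.
- [EK17] E. Emamjomeh-Zadeh and D. Kempe. A general framework for robust interactive learning. In *NIPS*, 2017.
- [HLM21] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*, 2021.
- [HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
- [Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.
- [TD18] C. Tosh and S. Dasgupta. Structural query-by-committee. arXiv:1803.06586, 2018.

## 7 Appendix

### 7.1 Joining two ladders

We use the notation of Section 5.1, and put $\gamma=1/(5r^2)$. A *half* of a set $U$ is any subset of measure at least $\mu(U)/2$.

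**Lemma 7.1.** *Let $U$ and $U'$ have positive measure. Suppose that*

1. *every half of $U$ carries an $r$-ladder at whose times $\mu(U'\cap A_t)\le\gamma\mu(U')$, and*
2. *every half of $U'$ carries an $r$-ladder at whose times $\mu(U\setminus A_t)\le\gamma\mu(U)$.*

*Then $U\cup U'$ carries a $2r$-ladder.*

*Proof.* Give each $\omega\in U$ capacity $\mu(\omega)$. While the elements with positive remaining capacity form a half of $U$, choose a ladder on them as in condition 1. Give it a weight equal to the least remaining capacity among its $r$ elements, and subtract this weight from each of their capacities. Each round exhausts an element, so the process stops.

At that point the exhausted elements have measure more than $\mu(U)/2$, so the total weight is at least $\mu(U)/(2r)$. Draw a ladder with probability proportional to its weight. It contains a given $\omega\in U$ with probability at most $2r\mu(\omega)/\mu(U)$. Independently, draw a ladder on $U'$ in the same way, using condition 2.

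Condition on the second ladder. For each of its $r$ times $t$, the first ladder has an element outside $A_t$ with probability at most $2r\gamma$. Likewise, for each time $t$ of the first ladder, the second has an element inside $A_t$ with probability at most $2r\gamma$. Since $4r^2\gamma<1$, some outcome avoids all these events. The first ladder followed by the second is then a $2r$-ladder. $\square$

### 7.2 Proof of Lemma 5.2

Let $\mu(U_0)\ge10^8(rM)^4a$, where $U_0\cap A_s=\emptyset$ and $U_0\subseteq A_t$. Restrict all sets to $U_0$. Keep only the times from $s$ to $t$, reversing them if necessary. Divide $\mu$, $\delta$ and $a$ by $\mu(U_0)$. The number $a$ remains sufficient for $r$. Keeping the original value of $M$, we may therefore assume

$$A_0=\emptyset,\qquad A_N=\Omega,\qquad N<2^{M-1},\qquad\delta\le a\le10^{-8}(rM)^{-4}.$$

We must find a $2r$-ladder. Every element lies in some $A_{t-1}\triangle A_t$, so it has measure at most $\delta$. Set

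$$\beta=\frac1{128M^2},\qquad\theta=\frac{\gamma\beta}6,\qquad\varepsilon=\frac{\gamma\theta}4.$$

Then $a\le\beta\varepsilon/8$, because $25\cdot128^2\cdot192<10^8$. In particular $\delta\le a\le\varepsilon\le\theta/4$.

**Step 1: two orders on $\Omega$.** Put $\Omega_1=\Omega$. While $\Omega_i$ is nonempty, let $t_i$ be the first time $t$ with $\mu(A_t\cap\Omega_i)\ge\varepsilon$, or $t_i=N$ if there is none. Put $E_i=A_{t_i}\cap\Omega_i$ and $\Omega_{i+1}=\Omega_i\setminus E_i$. This divides $\Omega$ into at most $1/\varepsilon+1\le2/\varepsilon$ pieces, and

$$\mu(A_t\cap\Omega_i)\le\varepsilon+\delta\le2\varepsilon\qquad\text{for all }t\le t_i.$$

Let $\prec_0$ be a linear order that lists $E_1$ first, then $E_2$, and so on. For sets, $U\prec_0B$ means that all of $U$ precedes all of $B$. We have the following.

> (F) If $\mu(U)\ge\beta/4$ and $U\prec_0B$, then $U$ carries an $r$-ladder at whose times $\mu(B\cap A_t)\le2\varepsilon$.

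Indeed, some $U\cap E_i$ has measure at least $\beta\varepsilon/8\ge a$. It therefore carries an $r$-ladder with times between $0$ and $t_i$, and $B\subseteq\Omega_i$.

Now repeat the construction backwards from time $N$, with $\Omega\setminus A_t$ in place of $A_t$. Each piece is disjoint from $A_t$ at the time $t$ that defines it, and is contained in $A_N$. So the sufficiency of $a$ applies again, and we obtain an order $\prec_1$ with the following property.

> (B) If $\mu(U)\ge\beta/4$ and $U\prec_1B$, then $U$ carries an $r$-ladder at whose times $\mu(B\setminus A_t)\le2\varepsilon$.

**Step 2: blocks that are comparable in both orders.** Cut $\prec_0$ into $8M$ consecutive parts, called rows, each of measure at most $1/(8M)+\delta\le1/(4M)$. Cut $\prec_1$ into $8M$ columns in the same way. Call the intersection of a row and a column a *block* if its measure is at least $\beta$. There are $64M^2$ intersections, so the blocks have total measure at least $1/2$.

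Take a maximal set of blocks with no two in the same row or column. Their rows and columns cover all blocks, and one row and one column have total measure at most $1/(2M)$. So the set has at least $M$ members. Choose $M$ of them, $B_1\prec_0\dots\prec_0B_M$. Any two are also comparable under $\prec_1$.

Suppose $B_j\prec_1B_i$ for some $i<j$. Since $2\varepsilon\le\gamma\beta$, properties (F) and (B) give the hypotheses of Lemma 7.1 for $U=B_i$ and $U'=B_j$, and we are done. So assume that $B_1\prec_1\dots\prec_1B_M$.

**Step 3: one block moves while another stays almost still.** Call a time interval $[u,v]$ a *move* of a block $B$ if $\mu((A_u\triangle A_v)\cap B)\ge\theta$. Every move has length at least one, and $[0,N]$ is a move of $B_M$.

Suppose that for every $i<M$, each move of $B_{i+1}$ contained two moves of $B_i$ with disjoint interiors. Then $[0,N]$ would contain $2^{M-1}>N$ moves of $B_1$ with disjoint interiors, which is impossible. So for some $i$, there is a move $[u,v]$ of $B_{i+1}$ that contains no such pair. We claim that

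$$\mu((A_t\triangle A_u)\cap B_i)\le3\theta\qquad\text{for all }t\in[u,v].\tag{3}$$

If (3) failed at $t$, let $t'$ be the first time after $u$ at which the left side reaches $\theta$. Its value there is at most $\theta+\delta\le2\theta$. Then $[u,t']$ and $[t',t]$ would both be moves of $B_i$.

**Step 4: joining.** Let $U'$ be the heavier of $B_{i+1}\cap(A_v\setminus A_u)$ and $B_{i+1}\cap(A_u\setminus A_v)$. Let $U$ be the heavier of $B_i\cap A_u$ and $B_i\setminus A_u$. Then $\mu(U')\ge\theta/2$ and $\mu(U)\ge\beta/2$, so

$$2\varepsilon\le\gamma\mu(U')\qquad\text{and}\qquad3\theta\le\gamma\mu(U).$$

Every half of $U'$ has measure at least $\theta/4\ge a$, so it carries an $r$-ladder with times in $[u,v]$. Every half of $U$ has measure at least $\beta/4$ and precedes $U'$ in both orders. There are two cases.

1. Suppose $U\subseteq A_u$. By (3), $\mu(U\setminus A_t)\le\gamma\mu(U)$ throughout $[u,v]$. By (F), every half of $U$ carries an $r$-ladder at whose times $\mu(U'\cap A_t)\le\gamma\mu(U')$. Lemma 7.1 applies to the pair $(U,U')$.
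2. Suppose $U\cap A_u=\emptyset$. By (3), $\mu(U\cap A_t)\le\gamma\mu(U)$ throughout $[u,v]$. By (B), every half of $U$ carries an $r$-ladder at whose times $\mu(U'\setminus A_t)\le\gamma\mu(U')$. Lemma 7.1 applies to the pair $(U',U)$.

In both cases there is a $2r$-ladder. $\square$

### 7.3 Proof of Lemma 5.4

**The sequence.** Take $M$ blocks of $n$ coordinates each, numbered $0,\dots,M-1$. For each block $b$, draw independent uniform vectors $u^b_{-1},u^b_0,u^b_1,\ldots\in\{0,1\}^n$. For $e\ge0$ and a term $z$ of $Z$, let $u^b_e[z]$ agree with $u^b_e$ where $z$ is 1, and with $u^b_{e-1}$ where $z$ is 0.

Initially each block $b$ holds $u^b_0$. The sequence has phases $s=1,\dots,2^M-1$. Phase $s$ belongs to block $b$ if $2^b$ is the largest power of two dividing $s$. In its $e$-th phase, block $b$ runs through the vectors $u^b_e[z]$ as $z$ runs through $Z$, and the other blocks stay fixed. The whole sequence has at most $2^{2M}$ terms, and consecutive terms differ in at most one coordinate.

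Within a phase, each coordinate is constant, or is a coordinate of $Z$, or is the complement of one. So a phase contains at most $\sigma(Z)$ vectors of any staircase. This remains true after deleting coordinates.

*Epoch $e$* of block $b$ consists of its $e$-th phase and all later phases that precede its next one, if any. Epoch 0 consists of the phases before its first. A block has at most $2^M$ epochs. Throughout epoch $e$, block $b$ holds a vector of the form $u^b_e[z]$.

**Fixing the random choices.** Put $q=\lceil2\log n\rceil\ge2$ and $\Lambda=12M$. We want the following property.

> (G) For every block $b$, terms that agree on some $\Lambda$ coordinates of block $b$ come from at most $2q$ epochs of $b$.

If (G) fails, there are $q+1$ distinct epochs $e_0,\dots,e_q$ of the same parity, and terms $z_0,\dots,z_q$ of $Z$, such that the vectors $u^b_{e_i}[z_i]$ agree on $\Lambda$ coordinates. For fixed choices these vectors are uniform. They are also independent, since they use disjoint pairs of the random vectors. So (G) fails with probability at most

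$$M\cdot2^{2M(q+1)}\cdot n^\Lambda\cdot2^{-q\Lambda}\le M\cdot2^{2M(q+1)-6Mq}<\tfrac12.$$

Every block has at least one phase, so the first and last terms are independent and uniform. They differ in at least $Mn/2$ coordinates with probability at least $1/2$. Fix an outcome in which this happens and (G) holds.

**Bounding staircases.** Let $y_0,\dots,y_r$ be a staircase of terms, with witnesses $\omega_1,\dots,\omega_r$. The witnesses are necessarily distinct. Assign each $y_j$ to a phase in which it occurs. If every block contains fewer than $2\Lambda$ witnesses, then $r+1\le24M^2$.

Otherwise, let $b$ be the lowest-numbered block with at least $2\Lambda$ witnesses, and let $i_1<\dots<i_{2\Lambda}$ be indices of witnesses in it. The vectors $y_j$ with $j\ge i_\Lambda$ agree on the first $\Lambda$ of these witnesses. Those with $j<i_\Lambda$ agree on the last $\Lambda$. By (G), the staircase meets at most $4q$ epochs of $b$.

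Discard each $y_i$ whose witness lies in a block numbered below $b$. This discards fewer than $24M^2$ vectors. The remaining vectors still form a staircase after those blocks are deleted.

Between consecutive odd multiples of $2^b$ there is exactly one multiple of $2^{b+1}$. So an epoch of $b$ has at most two phases that belong to blocks numbered $b$ or higher. After the deletion, either all terms of the epoch are equal, or each equals a term of one of those phases. The epoch therefore contains at most $2\sigma(Z)$ of the remaining vectors. Altogether,

$$r+1\le8q\,\sigma(Z)+24M^2.$$

Finally, delete the coordinates on which the first and last terms agree, and complement those on which the first term is 1. The result is the required crossing $Z'$. $\square$
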